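# Chaotic binary networks sort nearby stimuli into a random tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mean-field theory, the kernel of a recurrent network of $N$ binary neurons is discontinuous: two distinct stimuli evoke macroscopically different responses, however close they are. The response of a finite network, however, is piecewise constant. What lies inside the discontinuity? We answer this question for asynchronous networks with independent Gaussian couplings, run for a fixed time with the same initial state and update noise for all stimuli. The stimuli fill a window of fixed dimension $d$ and diameter of order $1/N$, orthogonal to a base stimulus. We prove that the partition of this window by network response converges, in total variation, to the iteration-stable (STIT) crack process of stochastic geometry. The overlap of two responses is asymptotically a function of the time at which a crack separates their stimuli. The limiting kernel is therefore random and ultrametric, and a random readout is not a Gaussian process. For $d\ge2$, taking first $N$ and then the rescaled window large, the covariance eigenvalues of a single realization decay as $n^{-(1-1/d)}$. The results cover deterministic as well as stochastic threshold neurons.

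## I. Introduction

Binary recurrent networks admit two descriptions that seem to conflict. Bauer, Keup, Kadmon and Helias [1] used dynamical mean-field theory to compute their kernel, the overlap between the responses to two stimuli. It falls by a finite amount $\Delta$ as soon as the stimuli differ. They model this drop by a response component that is uncorrelated between distinct stimuli, and they identify its effect on regression with a ridge penalty. Yet a finite network makes only finitely many threshold decisions, so it responds identically on whole regions of stimulus space. What shape do these regions have, and how are their responses related?

Earlier theory mostly concerns pairs of trajectories. Distance equations for discrete random networks go back to Derrida and Pomeau [2]. Their square-root singularity in threshold networks was analyzed by van Vreeswijk and Sompolinsky [3] and by Keup et al. [4], who also noted that binary networks have regions of identical response. Rigorous mean-field limits for related spin dynamics [5, 6] describe a single trajectory.

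The closest geometric results concern the "flux tubes" of inhibitory spiking networks [7]. Puelma Touzel and Wolf [8] observed polygonal cross sections and, using a factorization approximation, derived an exponential law for the distance to a tube boundary. For feedforward networks, the mean number of activation regions has been bounded [9]. None of these works gives the joint law of the regions or of the responses on them.

Here we determine both laws at the scale $1/N$. The regions form a STIT tessellation, a model of crack patterns due to Nagel and Weiss [10]. Its axis-parallel version is the Mondrian process, which is used as a prior on decision trees [11, 12]. The network thus builds a random decision tree, although its connectivity has no hierarchical structure. The branching times of this tree can be read from the overlaps of the final states.

Section II introduces the network, the two-replica equation and the crack process. Section III states the results on the partition, the kernel and the spectrum. Section IV discusses their scope. The appendices contain the proofs.

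## II. Background

### A. A binary network driven by a window of stimuli

We use the discrete model of [1] with a sustained stimulus, and we measure time in units of the neuronal time constant. Neuron $i$ has state $\phi_i\in\{-1,1\}$ and input $h_i=(J\phi)_i+(Vx)_i$. The entries $J_{ij}\sim\mathcal N(0,g^2/N)$, with $g>0$, and $V_{ia}\sim\mathcal N(0,1)$ are independent. The input gain is absorbed into $x$.

Each neuron is updated at the times of its own Poisson clock of rate one. At an update it draws an independent threshold $\theta$. It takes the state $+1$ if $h_i\ge\theta$ and the state $-1$ otherwise. The law of $\theta$ is arbitrary and encodes the activation function $T$ through $\mathbb P(\theta\le h)=(1+T(h))/2$. Deterministic neurons have $\theta=0$.

Fix a base stimulus $x_0$ of length $b\ge0$ and a $d$-dimensional subspace orthogonal to it. We present the stimuli
$$x=x_0+u/N,\qquad u\in W,$$
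where $W$ is a compact convex subset of that subspace with nonempty interior. Choose $R$ such that $|u|\le R$ on $W$. All stimuli share the clocks, the thresholds and an initial state $\phi(0)$, which is independent of everything else. The quantities $g,b,d,W$, the law of $\theta$ and the final time $t_R$ do not depend on $N$.

Write $\phi^u(t)$ for the response. The input can be expressed as
$$h_i^u=G_i\cdot\psi(\phi^u)+\frac{v_i\cdot u}{N},\qquad \psi(\phi)=\Big(\frac{g\phi}{\sqrt N},\,b\Big),\tag{1}$$
with independent standard Gaussian vectors $G_i\in\mathbb R^{N+1}$ and $v_i\in\mathbb R^d$. Every $\psi(\phi)$ has length $\sigma=\sqrt{g^2+b^2}$.

We study two objects. The first is the partition $\Pi^N_t$ of $W$ into *cells*, the classes of stimuli whose trajectories agree on $[0,t]$. The second is the empirical kernel
$$K^N_t(u,u')=\frac1N\,\phi^u(t)\cdot\phi^{u'}(t).$$

### B. The two-replica equation

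Suppose that two fixed states differ in a fraction $z$ of the neurons. Their inputs $G_i\cdot\psi$ and $G_i\cdot\psi'$ have correlation $1-2g^2z/\sigma^2$. By Plackett's identity [13], they lie on opposite sides of $\theta$ with probability
$$\Psi(z)=\frac1\pi\int_0^{\arccos(1-2g^2z/\sigma^2)}\mathbb E\exp\Big(-\frac{\theta^2}{\sigma^2(1+\cos\beta)}\Big)\,d\beta .$$
This function is increasing, continuously differentiable on $(0,1)$, and satisfies $\Psi(1/2)\le1/2$. As $z\to0$,
$$\Psi(z)\sim2g\lambda\sqrt z,\qquad \lambda=\frac{1}{\pi\sigma}\,\mathbb E\,e^{-\theta^2/2\sigma^2}.\tag{2}$$

The equal-time replica equation of [1, 4] is $\dot z=\Psi(z)-z$. Let $\epsilon$ be the solution that leaves zero immediately:
$$\int_0^{\epsilon(t)}\frac{dz}{\Psi(z)-z}=t\quad(t>0),\qquad \epsilon(t)=0\quad(t\le0).$$
It is continuously differentiable, with $0<\epsilon'(t)\le1$ for $t>0$. It increases to the first positive zero of $\Psi(z)-z$, which is at most $1/2$.

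The mean-field drop of the kernel is $\Delta(t)=2\epsilon(t)$. Replacing $\Psi$ by its leading term (2) gives the approximation $\Delta\propto(1-e^{-t/2})^2$ derived in [1].

### C. Iteration-stable tessellations

Let $\omega$ be the uniform law on the unit sphere of $\mathbb R^d$, and let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2)$. Define
$$\Lambda(dp,d\hat v)=\mathbb E|v_1|\;\mathbb E\varphi_\sigma(\theta)\;dp\,\omega(d\hat v),\qquad |p|\le R.\tag{3}$$

The isotropic STIT process $(\Pi_t)$ starts from the single cell $W$. Each cell independently receives *marks* $(p,\hat v)$ with intensity $\Lambda\,dt$. A mark divides its cell into the parts $\{\hat v\cdot u\ge p\}$ and $\{\hat v\cdot u<p\}$, provided that both are nonempty. It leaves all other cells unchanged. The number of marks is dominated by a Yule process, so it is finite at all times.

Let $\tau(u,u')$ be the time at which $u$ and $u'$ are separated, with $\tau(u,u)=\infty$. The marks that separate them have mass
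$$\mathbb E\varphi_\sigma(\theta)\,\mathbb E|v_1\cdot(u-u')|=\lambda|u-u'|.$$
Hence
$$\mathbb P\big(\tau(u,u')>s\big)=e^{-\lambda s|u-u'|}.\tag{4}$$
We call $\lambda$ the rate of the process.

## III. Results

### A. Recurrence cracks stimulus space into a STIT tessellation

**Theorem 1.** *The network of Sec. II A can be coupled to the isotropic STIT process with the rate $\lambda$ of Eq. (2) so that, as $N\to\infty$,*
$$\mathbb P\big(\Pi^N_t=\Pi_t\ \text{for all }t\le t_R\big)\to1 .$$
*With probability tending to one, distinct cells of $\Pi^N_t$ carry distinct states at every $t\le t_R$.*

The second assertion means that the cells are the level sets of the instantaneous response $u\mapsto\phi^u(t)$. For deterministic neurons the rate is $\lambda=1/(\pi\sqrt{g^2+b^2})$.

The mechanism is a mismatch of two scales. Across a cell, a neuron's input varies by order $1/N$. Among the order $N$ updates per unit time, a few therefore divide the cell along a hyperplane. The two parts then differ in one neuron, which shifts the other inputs by order $1/\sqrt N$. A neuron that is close enough to threshold to divide one part is consequently too far from threshold to divide the other.

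New boundaries thus end where they meet old ones. In a single feedforward layer, by contrast, each hyperplane crosses the whole window.

### B. The kernel inside the discontinuity is random and ultrametric

**Theorem 2.** *Under the coupling of Theorem 1, let*
$$K_t(u,u')=1-\Delta\big(t-\tau(u,u')\big).$$
*Then*
$$\sup_{t\le t_R}\ \sup_{u,u'\in W}\big|K^N_t(u,u')-K_t(u,u')\big|\to0\quad\text{in probability.}$$

The replica equation is not Lipschitz at zero, and every delayed function $\epsilon(t-\tau)$ solves it. Theorem 2 shows that these delayed solutions all occur, and that the crack process gives the joint law of the delays.

**Corollary.** *Fix $0<t\le t_R$ and write $r=|u-u'|$.*

1. *The limiting kernel is ultrametric:*
$$K_t(u,u'')\ge\min\{K_t(u,u'),K_t(u',u'')\}.$$
2. *For $r>0$ it is random. It equals one with probability $e^{-\lambda tr}$ and has no other atom. Its mean is*
$$\lim_{N\to\infty}\mathbb E K_t^N(u,u')=1-\Delta(t)+\int_0^t\Delta'(t-s)\,e^{-\lambda sr}\,ds .$$
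*As $r\to\infty$, the integral is asymptotic to $\Delta'(t)/(\lambda r)$.*
3. *Let $y_u=w\cdot\phi^u(t)$, with independent weights $w_i\sim\mathcal N(0,1/N)$. Its finite-dimensional laws converge to those of a field that is centered Gaussian with covariance $K_t$ conditionally on the STIT process. This field is not Gaussian.*

To interpret the result, let $B_s(u,u')$ be one if $u$ and $u'$ share a cell of $\Pi_s$, and zero otherwise. Then
$$K_t=1-\Delta(t)+\int_0^t\Delta'(t-s)\,B_s\,ds .\tag{5}$$

For finitely many stimuli whose mutual distances in $u$ tend to infinity, the integral tends to $\Delta(t)$ times the identity matrix. This is the ridge term of [1]. At finite distances it is a sum of nested block matrices, so the effective noise is shared between stimuli according to their common ancestry.

Gaussian priors of this hierarchical form are built by design into Mondrian forests [14], and Laplace kernels are known averages of random partitions [12, 15]. Here both come from the network dynamics. Random ultrametric overlaps are also familiar from equilibrium spin glasses [16], whereas the present tree is formed in finite time.

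### C. The tree produces a power-law spectrum

Let $W$ have unit volume. For one realization of the network and its update noise, let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $N^{-1}\mathrm{Cov}_u\,\phi^u(t)$, where $u$ is uniform on the dilated window $LW$.

**Theorem 3.** *Let $d\ge2$ and $t>0$. As first $N\to\infty$ and then $L\to\infty$, the sequence*
$$\big(\lambda L\,\mu_n/\Delta'(t)\big)_{n\ge1}$$
*converges in finite-dimensional distributions to a random sequence $(\nu_n)$ whose law depends only on $W$. There is a constant $A_d\in(0,\infty)$, depending only on $d$, such that*
$$n^{1-1/d}\,\nu_n\to A_d\quad\text{in probability as }n\to\infty .$$

The exponent can be anticipated from Eq. (5). The number of cells grows as $n\propto s^d$, and their volumes shrink as $s^{-d}$. A mode born at time $s$ accumulates variance for a further time of order $s$. Its eigenvalue is thus of order $s^{1-d}$, or $n^{-(1-1/d)}$.

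The coupling strength and the activation function affect only the prefactor. For comparison, the differentiability bound of Stringer et al. [17] corresponds to the exponent $1+2/d$.

## IV. Discussion

We have resolved the discontinuity of the mean-field kernel at the scale on which it forms. Below stimulus distances of order $1/N$, two responses are identical with high probability. On that scale they are organized by a random tree, and their mean excess correlation then decays as the inverse of the distance. The uncorrelated component of [1] is the large-distance limit of this structure.

The results have several restrictions. Probabilities are taken jointly over the connectivity and the update noise. That noise must be shared between stimuli, as it is in the derivation of the discontinuity in [1]. The dimension and the time are fixed, and we give no rate of convergence. The order of limits in Theorem 3 matters, because a fixed window contains only finitely many cells. Although its exponent approaches one for large $d$, the theorem concerns a microscopic window and does not explain the trial-averaged spectra of [17].

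Two extensions remain open. At $g\sim N^{-1/2}$, the effect of one flip is comparable to the variation of the input across the window, and we expect a process intermediate between STIT and Poisson hyperplanes. Reciprocal couplings would need a different argument, because our proofs use the independence of the rows of $J$.

## Appendix A: Revealing the connectivity one query at a time

### The exploration

Write $v_i=r_i\hat v_i$ with $r_i=|v_i|$. At time zero we reveal $\phi(0)$ and all lengths $r_i$. At an update we reveal its time $t$, its neuron $i$ and its threshold $\theta$.

Then, for each cell $c$ of $\Pi^N_{t-}$ in turn, we make a *query*. We reveal $G_i\cdot\psi_c$, where $\psi_c$ is the vector in (1) for the current state of $c$. Put
$$p=N(\theta-G_i\cdot\psi_c)/r_i .\tag{A1}$$
The new state of neuron $i$ at $u\in c$ is $+1$ exactly when $\hat v_i\cdot u\ge p$.

The query is *critical* if $|p|\le R$. In that case we also reveal $\hat v_i$, and we call the update critical. A noncritical query has the same outcome on all of $c$, determined by the sign of $p$. The revealed data therefore determine all trajectories.

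Let $P_i$ be the projection onto the span of the vectors queried on row $i$ before time $t$. Given the revealed data, the rows and the hidden directions are independent. The hidden directions have law $\omega$, and row $i$ has law
$$\pi_{i,t}=\mathcal N(P_iG_i,\,I-P_i).$$
This is the usual Gaussian conditioning, as used for instance in [18]. It follows by induction, since each query vector is determined by earlier data. It remains true if clocks or thresholds are revealed in advance. We write $\gamma=\mathcal N(0,I)$ for the prior law of a row.

### Stopping and lineages

A neuron is *fresh* until its first update. Fix an integer $M\ge1$ and put $\alpha=e^{-t_R}/2$. Let $\zeta$ be the earliest of:

- the time $t_R$;
- the update at which the number of critical queries reaches or passes $M$;
- the update after which fewer than $\alpha N$ neurons are fresh;
- time zero, if $\sum_ir_i>2N\,\mathbb Er_1$.

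By the law of large numbers, the last two causes have probability $o(1)$. We make no queries after $\zeta$.

Every division requires a critical query, so $\Pi^N_{t-}$ has at most $M$ cells for $t\le\zeta$. Row $i$ thus receives at most $MU_i$ queries, where $U_i$ is its Poisson number of updates in $[0,t_R]$.

A word in $\{-,+\}^M$ defines a *lineage*. It starts in $W$ and, at the $k$th division of its current cell, follows the side given by the $k$th letter. These $2^M$ adapted lineages cover all cells up to time $\zeta$.

In Appendices A–D, constants $C$ may depend on $M$ and on the model parameters. Any further dependence is shown by a subscript.

### The average row stays Gaussian

**Lemma 1.** *Fix $t\le t_R$ and $\ell<\infty$. Let $\mathcal L$ consist of the functions $F(y)=f(y\cdot\psi,y\cdot\psi')$, where $|\psi|=|\psi'|=\sigma$ and $f$ is $\ell$-Lipschitz and bounded by $\ell$. Let $a_i$ be functions of the clocks and the lengths, with $|a_i|\le1+r_i$. Then*
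$$\mathbb E\sup_{F\in\mathcal L}\Big|\frac1N\sum_ia_i\big(\pi_{i,t}F-\gamma F\big)\Big|\to0 .$$

Because of the supremum, the lemma applies to the actual network states, however they depend on $J$.

*Proof.* Condition on the clocks, thresholds and lengths. Gram–Schmidt orthogonalization of the queries on row $i$ gives orthonormal vectors $e_{ik}$. Each $\xi_{ik}=G_i\cdot e_{ik}$ is standard normal given the data revealed before it.

Fix $0<\varrho<1$. Smooth $\pi_{i,t}$ by the map $y\mapsto\varrho y+\sqrt{1-\varrho^2}\,y'$, where $y'\sim\gamma$ is independent. The smoothed law has density
$$Y_i(y)=\prod_km(\xi_{ik},\,e_{ik}\cdot y)$$
with respect to $\gamma$. Here $m(\xi,\cdot)$ is the Mehler kernel, the density of $\mathcal N(\varrho\xi,1-\varrho^2)$ relative to $\mathcal N(0,1)$. For independent standard normals $\xi,\xi'$ and any real $x$,
$$\mathbb E\,m(\xi,x)=1,\qquad\mathbb E\,m(\xi,\xi')^2=(1-\varrho^2)^{-1}.$$

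Each query multiplies at most one of the $Y_i(y)$ by a factor of conditional mean one. Hence $\mathbb EY_i(y)=1$, and $\mathbb E[Y_i(y)Y_j(y)]=1$ for $i\ne j$.

By orthonormality, $\int Y_i^2\,d\gamma$ is a product of at most $MU_i$ factors, each with conditional mean $(1-\varrho^2)^{-1}$. Its mean is therefore at most $(1-\varrho^2)^{-MU_i}$. Removing the conditioning gives
$$\mathbb E\Big\|\frac1N\sum_ia_i(Y_i-1)\Big\|^2_{L^2(\gamma)}\le\frac1N\,\mathbb E\big[(1+r_1)^2(1-\varrho^2)^{-MU_1}\big]=\frac{C_\varrho}N .$$
By Cauchy–Schwarz, the claim holds for the smoothed laws.

It remains to remove the smoothing. We have $\pi_{i,t}|y\cdot\psi|\le\sigma(1+|P_iG_i|)$. Smoothing therefore changes $\pi_{i,t}F$ by at most $C\ell\sqrt{1-\varrho}\,(1+|P_iG_i|)$, uniformly on $\mathcal L$. Also $\mathbb E|P_iG_i|^2=\mathbb E\sum_k\xi_{ik}^2\le Mt_R$. The total expected error is thus at most $C\ell\sqrt{1-\varrho}$. Let $N\to\infty$ and then $\varrho\to1$. ∎

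## Appendix B: Divergence after a division

**Lemma 2.** *Fix two lineages. Let $\tau$ be the time at which they separate, with $\tau=\infty$ if they have not separated by $\zeta$. Let $D_t$ be the number of neurons in which they differ. Then*
$$\sup_{t\le\zeta}\big|D_t/N-\epsilon(t-\tau)\big|\to0\quad\text{in probability,}$$
*and the probability that $D_t=0$ for some $t\in[\tau,\zeta]$ tends to zero.*

*Proof.* Put $z_t=D_t/N$, and let $\psi,\psi'$ be the current vectors of the two lineages.

**Macroscopic evolution.** Let $F_\theta(y)$ indicate that $y\cdot\psi$ and $y\cdot\psi'$ lie on opposite sides of $\theta$. Except at the at most $M$ critical updates, an update of neuron $i$ changes $D$ by
$$F_\theta(G_i)-\mathbf 1[\phi_i\ne\phi_i'].$$
Sum these terms over all updates and divide by $N$. The resulting process has drift
$$\frac1N\sum_i\mathbb E_\theta\,\pi_{i,t}F_\theta-z_{t-},$$
and its martingale part has variance at most $t_R/N$.

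The indicator $F_\theta$ lies between two Lipschitz functions that differ only where $y\cdot\psi$ or $y\cdot\psi'$ is within $\delta$ of $\theta$. This set has $\gamma$-measure $O(\delta)$, uniformly in $\theta,\psi,\psi'$. Apply Lemma 1 with $a_i=1$ and then let $\delta\to0$. For each $t$, the drift differs from $\Psi(z_{t-})-z_{t-}$ by $o(1)$ in $L^1$ on the event $\{t\le\zeta\}$.

Bounded convergence and Doob's inequality now give
$$\sup_{s\le t\le\zeta}\Big|z_t-z_s-\int_s^t\big(\Psi(z_{s'})-z_{s'}\big)\,ds'\Big|\to0\quad\text{in probability.}\tag{B1}$$

**Escape from zero.** Before $\tau$ we have $D=0$, and $D_\tau=1$ if $\tau\le\zeta$. The process $D$ moves by steps $\pm1$. Its downward rate $A^-$ is at most $D$.

Fresh neurons agree in both lineages, and their rows have law $\gamma$. A query on a fresh row $i$ is critical with probability at most $Cr_i/N$. For $D\ge1$ and large $N$, the upward rate therefore satisfies
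$$A^+\ge\alpha N\,\Psi(D/N)-C\ge\sqrt{ND}/C .$$

Fix a small $z_0>0$ and work on $\{\tau\le\zeta\}$. Let $\tau'$ be the first time after $\tau$ at which $D=0$ or $D\ge z_0N$, or $\zeta$ if that comes earlier. Between $\tau$ and $\tau'$,
$$A^-/A^+\le q:=C\sqrt{z_0},$$
and we take $z_0$ so small that $q\le1/6$.

The drift of $q^{D}$ is $q^D(1-q)(A^-/q-A^+)\le0$. By optional stopping, the probability that $D_{\tau'}=0$ is at most $q$.

The drift of $\sqrt D$ is at least $(A^+/3-A^-)/\sqrt D\ge\sqrt N/C$. By optional stopping again, $\mathbb E[\tau'-\tau;\ \tau\le\zeta]\le C\sqrt{z_0}$ for large $N$. Hence, outside an event of probability $Cz_0^{1/4}$, we have $D_{\tau'}\ne0$ and $\tau'-\tau\le z_0^{1/4}$.

**Matching the two stages.** Outside that event, $\tau'<\zeta$ implies $z_{\tau'}=z_0+O(1/N)$. The solution of the replica equation from $z_0$ stays in $[z_0,1/2]$, and $\Psi$ is Lipschitz on $[z_0/2,3/4]$. Equation (B1) and Gronwall's inequality, applied up to the exit from the latter interval, give
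$$z_t=\epsilon\big(t-\tau'+\epsilon^{-1}(z_0)\big)+o(1)$$
in probability, uniformly on $[\tau',\zeta]$. In particular, $D$ stays positive there with probability $1-o(1)$.

Since $\epsilon$ is 1-Lipschitz, the supremum in the lemma is at most $z_0+z_0^{1/4}+\epsilon^{-1}(z_0)+o(1)$. Letting $z_0\to0$ proves both claims. ∎

## Appendix C: Statistics of the critical queries

Fix $0<\eta<1$. A neuron is *rested* at time $t$ if it had no update in $[t-\eta,t)$. It is *regular* if it is rested and its direction $\hat v_i$ is still hidden.

### Rested neurons have uncertain inputs

**Lemma 3.** *There is $\sigma_\eta>0$ such that, for each $t\le t_R$, the following holds outside an event of probability $C_\eta e^{-N/C_\eta}$. If $t\le\zeta$, then for every rested neuron $i$ and every cell $c$ of $\Pi^N_{t-}$, the variance of $y\cdot\psi_c$ under $\pi_{i,t}$ is at least $\sigma_\eta^2$.*

*Proof.* This variance is the squared distance from $\psi_c$ to the span of the earlier queries on row $i$. For $t\le\eta$ a rested neuron is fresh, and the variance is $\sigma^2$.

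Let $t>\eta$. Let $S_0$ be the set of neurons with no update before $t$. Let $S_1$ be the set of those with exactly one update before $t$, occurring in $[t-\eta,t)$. Both sets have size at least $\eta\alpha N$, except with exponentially small probability.

Condition on the clocks and fix a lineage. At the first update of neuron $j$, the value $G_j\cdot\psi$ has conditional law $\mathcal N(0,\sigma^2)$. The sign of $G_j\cdot\psi-\theta$ thus differs from $\phi_j(0)$ with conditional probability at least some constant $p_0>0$.

On $\{t\le\zeta\}$, fewer than $M$ of these updates are critical. By Azuma's inequality, except with exponentially small probability, at least $p_0|S_1|/2-M$ neurons of $S_1$ are then opposite to their initial state at time $t-$. A union bound extends this to all lineages.

On the coordinates $S_0\cup S_1$, every earlier query on a rested row equals $g\phi(0)/\sqrt N$. Suppose that the state of $c$ agrees with $\phi(0)$ on $n_0$ of these coordinates and disagrees on $n_1$. The squared distance is then at least
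$$\frac{g^2}N\min_{a\in\mathbb R}\big[n_0(1-a)^2+n_1(1+a)^2\big]\ge\frac{2g^2}N\min(n_0,n_1).$$
Both $n_0$ and $n_1$ are at least $N/C_\eta$ for large $N$. ∎

### Boundaries are not shared between cells

Call a critical update *exceptional* if its neuron is not regular, or if it contains more than one critical query.

**Lemma 4.** *The probability of an exceptional update by time $\zeta$ is at most $C\sqrt\eta+o(1)$.*

*Proof.* We treat a neuron's first critical update and its later ones separately.

**First critical updates.** Condition on all randomness except $G_i$, and consider the $k$th update of neuron $i$. Suppose that it occurs by time $\zeta$ and that no earlier query on row $i$ was critical.

Row $i$ has then influenced the network only through the binary outcomes of at most $M(k-1)$ queries. Running the dynamics with each possible string of outcomes produces at most $2^{M(k-1)}$ candidate lists of current states. These lists do not depend on $G_i$, and we need only those with at most $M$ entries.

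A fixed candidate gives a critical query with probability at most $Cr_i/N$. Let $E_i$ be the event that two updates of neuron $i$ in $[0,t_R]$ lie within time $\eta$. Then $\mathbb P(E_i)\le t_R\eta$. A union bound and Cauchy–Schwarz show that some neuron is unrested at its first critical update with probability at most
$$\frac CN\sum_i\mathbb E\big[r_i\,U_i\,2^{MU_i}\mathbf 1_{E_i}\big]\le C\sqrt\eta .$$

Next take two candidate states that differ in at least one neuron and agree in at least $\alpha N$. The variables $G_i\cdot(\psi+\psi')$ and $G_i\cdot(\psi-\psi')$ are independent, because $|\psi|=|\psi'|$. Their standard deviations are at least $2g\sqrt\alpha$ and $2g/\sqrt N$, respectively.

If both queries are critical, each of these variables lies in a prescribed interval of length $4Rr_i/N$. This has probability at most $Cr_i^2N^{-3/2}$. Summing over neurons, updates and candidate pairs gives $CN^{-1/2}$ in expectation.

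Any two cells agree on the fresh neurons. By Lemma 2, with probability $1-o(1)$ distinct cells also have distinct states up to $\zeta$. So the probability that a first critical update contains two critical queries is $o(1)$.

**Later critical updates.** At most $M$ directions are revealed by time $\zeta$. After a neuron's direction is revealed, its clock is still a Poisson process of rate one. The probability that any such neuron is later updated while unrested is at most $M(1+t_R)\eta$.

While such a neuron is rested and the conclusion of Lemma 3 holds, it has critical updates at rate at most $Cr_i/(N\sigma_\eta)$. In every case this rate is at most one. The expected number of later critical updates by rested neurons is therefore at most
$$C_\eta\big(N^{-1}\,\mathbb E\max_ir_i+e^{-N/C_\eta}\big)=o(1).\qquad∎$$

### Every cell receives the same intensity of marks

For $t\le\zeta$ and a cell $c$ of $\Pi^N_{t-}$, let $\Lambda^N_{c,t}$ be the conditional intensity of the marks $(p,\hat v_i)$ produced in $c$ by critical queries on regular neurons. We write $\|\cdot\|$ for the total variation norm.

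**Lemma 5.**
$$\limsup_{N\to\infty}\ \mathbb E\int_0^\zeta\sum_c\big\|\Lambda^N_{c,t}-\Lambda\big\|\,dt\le C\eta .$$

*Proof.* Fix $t$. Each $\Lambda^N_{c,t}$ has mass at most $N$, so the exceptional event of Lemma 3 contributes $o(1)$, uniformly in $t$.

Outside that event, let $f_i$ be the Gaussian density of $y\cdot\psi_c$ under $\pi_{i,t}$. For rested $i$ it satisfies $f_i\le\sigma_\eta^{-1}$ and $|f_i'|\le\sigma_\eta^{-2}$. A hidden direction is uniform and independent of its row. Hence, by (A1), the density of $\Lambda^N_{c,t}$ with respect to $dp\,\omega(d\hat v)$ is
$$\frac1N\sum_{i\ \mathrm{regular}}r_i\,\mathbb E_\theta\,f_i\big(\theta-r_ip/N\big),\qquad|p|\le R.\tag{C1}$$

We make three replacements, with errors that are uniform in $p$ and $c$.

1. Drop the shift $r_ip/N$. The error is at most $C_\eta N^{-2}\sum_ir_i^2$.
2. Extend the sum to all rested neurons. The error is at most $C_\eta N^{-1}\max_ir_i$.
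3. Replace $f_i(\theta)$ by $\pi_{i,t}[\chi_\delta(y\cdot\psi_c-\theta)]$, where $\chi_\delta$ is the triangular probability density on $[-\delta,\delta]$. The error is at most $C_\eta\delta$.

Now apply Lemma 1 with $a_i=r_i\mathbf 1[i\text{ rested}]$. The average of these weights tends in $L^1$ to $e^{-\min(t,\eta)}\mathbb Er_1$. Also, uniformly in $\theta$,
$$\gamma[\chi_\delta(y\cdot\psi_c-\theta)]=\varphi_\sigma(\theta)+O(\delta).$$

Let $N\to\infty$ and then $\delta\to0$. On $\{t\le\zeta\}$, the supremum over $p$ and $c$ of the difference between (C1) and
$$e^{-\min(t,\eta)}\;\mathbb Er_1\;\mathbb E\varphi_\sigma(\theta)$$
tends to zero in $L^1$. This constant is within $C\eta$ of the density in (3).

For fixed $\eta$, the expected integrand is bounded uniformly in $t$ and $N$. The reverse Fatou lemma finishes the proof. ∎

## Appendix D: Convergence of the partition and the kernel

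*Proof of Theorems 1 and 2.* We bound a total variation distance by a difference of intensities, in the manner of [19].

The *record* of the STIT process lists the time, the cell and the value $(p,\hat v)$ of each mark. The record $X^N$ of the network lists the same data for its critical queries. In both cases the record determines the partitions by the same rule. We stop each record at time $t_R$ or at its $M$th entry, whichever comes first.

Fix a measurable set $\mathcal A$ of stopped records. Let $H(t,x)$ be the probability that the stopped STIT record belongs to $\mathcal A$, given that it equals $x$ at time $t$. Let $\nabla_{c,p,\hat v}H(t,x)\in[-1,1]$ be the change in $H$ when the entry $(t,c,p,\hat v)$ is appended. For a record with fewer than $M$ entries, the backward equation gives, for almost every $t$,
$$\partial_tH(t,x)=-\sum_c\int\nabla_{c,p,\hat v}H(t,x)\,\Lambda(dp,d\hat v).$$

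Let $\zeta'$ be the minimum of $\zeta$ and the time of the first exceptional update. Define
$$Z=H(0,\emptyset)+\int_0^{\zeta'}\partial_tH(t,X^N_{t-})\,dt+\sum\nabla_{c,p,\hat v}H(t,X^N_{t-}),$$
where the sum runs over the critical queries on regular neurons at times $t\le\zeta'$. It has at most $2M$ terms, so $|Z|\le C$.

Replacing the sum by its compensator and using Lemma 5 gives
$$|\mathbb EZ-H(0,\emptyset)|\le C\eta+o(1).$$

Suppose that no exceptional update occurs by $\zeta$, and that $\zeta$ has one of its first two causes. Then the expression for $Z$ telescopes to $\mathbf 1_{\mathcal A}(X^N)$. By Lemma 4,
$$\big|\mathbb P(X^N\in\mathcal A)-H(0,\emptyset)\big|\le C\sqrt\eta+o(1),$$
uniformly in $\mathcal A$. Since $\eta$ is arbitrary, the stopped records converge in total variation for every $M$.

The STIT process has finitely many marks by time $t_R$. Letting $M\to\infty$ therefore gives total variation convergence of the full records, together with
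$$\lim_{M\to\infty}\limsup_{N\to\infty}\mathbb P(\zeta<t_R)=0.\tag{D1}$$
A maximal coupling proves the first assertion of Theorem 1.

Up to time $\zeta$, every stimulus follows one of the $2^M$ lineages. Apply Lemma 2 to all pairs of lineages and use (D1). The positivity of $D$ gives the second assertion of Theorem 1. The identity $K^N_t=1-2D_t/N$ gives Theorem 2, because the separation times up to $t_R$ agree whenever the coupled partitions do. ∎

*Proof of the Corollary.* The partitions are nested, so $\tau(u,u'')\ge\min\{\tau(u,u'),\tau(u',u'')\}$. Since $\Delta$ is nondecreasing, part 1 follows.

Part 2 follows from (4), (5), the strict monotonicity of $\Delta$ on $(0,\infty)$, and bounded convergence. For the asymptotics, substitute $s=s'/(\lambda r)$ in the integral.

For part 3, the readout is conditionally Gaussian with covariance $K_t^N$. Its characteristic functions therefore converge by Theorem 2. For $r>0$, the limiting increment $y_u-y_{u'}$ has an atom at zero of mass $e^{-\lambda tr}\in(0,1)$, so it is not Gaussian. ∎

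## Appendix E: Spectrum of the tree kernel

This appendix proves Theorem 3. The STIT process now has rate one, $|c|$ denotes volume, and $\#\Pi_s$ denotes the number of cells. We use three published facts.

- **Consistency [10].** For each $s>0$ there is a stationary tessellation of $\mathbb R^d$ into bounded polytopes whose restriction to every convex window has the law of $\Pi_s$ in that window.
- **Mean cell count [20, Theorem 1].** In a convex window, the expected number of cells equals that of the Poisson hyperplane tessellation with the same hyperplane intensity.
- **Ergodicity [21].** The stationary tessellation is ergodic under translations.

Since $k$ hyperplanes create at most $\sum_{j\le d}\binom kj$ cells, the second fact gives
$$\mathbb E\,\#\Pi_s(aW)\le C(1+sa)^d.\tag{E1}$$
Let $c_s(u)$ be the cell of the stationary tessellation that contains $u$. By (4), for every integer $k\ge1$,
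$$\mathbb E|c_s(0)|^k\le\int e^{-s\max_j|u_j|}\,du_1\cdots du_k=C_ks^{-kd}.\tag{E2}$$

### The separation-time operator

Run the process in a convex window $c$, and regard $B_s$ as an integral operator on $L^2(c)$. It is positive, and its nonzero eigenvalues are the cell volumes. Define
$$\mathcal T_c=\int_0^\infty B_s\,ds,$$
the operator with kernel $\tau(u,u')$.

The Schatten norm of $B_s$ satisfies $\|B_s\|_3^3=\int_c|c_s(u)\cap c|^2\,du$. By Jensen's inequality and (E2),
$$\big(\mathbb E\|B_s\|_3^6\big)^{1/6}\le|c|^{1/3}\min\big(|c|^{2/3},\,Cs^{-2d/3}\big).$$
For $d\ge2$ the right side is integrable in $s$, with integral $C|c|^{1-1/d}$. Thus $\int_0^\infty\|B_s\|_3\,ds$ is almost surely finite, and $\mathcal T_c$ is compact.

Let $\mathcal N_c$ be the number of eigenvalues of $\mathcal T_c$ that exceed one. Since $\mathcal N_c\le\|\mathcal T_c\|_3^3$, Minkowski's inequality gives
$$\big(\mathbb E\,\mathcal N_c^2\big)^{1/2}\le C|c|^{3-3/d},\tag{E3}$$
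with $C$ depending only on $d$.

### Reduction to this operator

Let $Q$ be the projection onto the functions of mean zero in $L^2(W)$. The nonzero $\mu_n$ are the nonzero eigenvalues of the compression by $Q$ of the operator with kernel $K^N_t(Lu,Lu')$. By Theorem 2 for the window $LW$, this operator converges in law, in operator norm, as $N\to\infty$.

Dilating the window and increasing the rate both amount to speeding up time. Hence, by (5), the limit multiplied by $\lambda L$ has the law of
$$Q\int_0^{\lambda Lt}\Delta'\Big(t-\frac{s}{\lambda L}\Big)B_s\,ds\;Q .$$
By dominated convergence, this tends in norm to $\Delta'(t)\,Q\mathcal T_WQ$ as $L\to\infty$. This proves the first assertion of Theorem 3, with $\nu_n$ the eigenvalues of $Q\mathcal T_WQ$.

### Counting eigenvalues

We show that, for some $\kappa_d\in(0,\infty)$,
$$a^{-d}\mathcal N_{aW}\to\kappa_d\quad\text{in }L^1\text{ as }a\to\infty.\tag{E4}$$

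Fix $s>0$ and split the integral defining $\mathcal T_{aW}$ at time $s$. The early part is positive and has rank at most $\#\Pi_s$. Given $\Pi_s$, the late part is a direct sum of independent operators distributed as $\mathcal T_c$, one for each cell. By the min–max principle,
$$S\le\mathcal N_{aW}\le S+\#\Pi_s(aW),\qquad S=\sum_{c\in\Pi_s(aW)}\mathcal N_c .\tag{E5}$$

Put $f(c)=\mathbb E\mathcal N_c/|c|$. This function is translation invariant, and $f(c)\le C|c|^{2-3/d}$ by (E3). We have
$$\mathbb E[S\mid\Pi_s]=\int_{aW}f\big(c_s(u)\cap aW\big)\,du .$$

Replacing the integrand by $f(c_s(u))$ causes an error of at most
$$C\int_{aW}|c_s(u)|^{2-3/d}\,\mathbf 1[c_s(u)\not\subset aW]\,du .$$
Its mean is $o(a^d)$, by (E2), the boundedness of the cells and dominated convergence. The mean ergodic theorem therefore gives
$$a^{-d}\,\mathbb E[S\mid\Pi_s]\to\kappa(s):=\mathbb Ef(c_s(0))<\infty\quad\text{in }L^1.$$

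By conditional independence and (E3),
$$\mathbb E\,\mathrm{Var}(S\mid\Pi_s)\le Ca^d\,\mathbb E|c_s(0)|^{5-6/d}=O(a^d).$$
Hence $a^{-d}S\to\kappa(s)$ in $L^1$. Combining this with (E1) and (E5),
$$\limsup_{a\to\infty}\ \mathbb E\big|a^{-d}\mathcal N_{aW}-\kappa(s)\big|\le Cs^d .$$

It follows that $|\kappa(s)-\kappa(s')|\le C(s^d+s'^d)$. So $\kappa(s)$ has a finite limit $\kappa_d$ as $s\to0$, and the convergence in (E4) holds. The limit does not depend on $W$, because $\kappa(s)$ does not.

For positivity, (E5) gives $\kappa_d\ge\kappa(s)$. Any cell $c$ remains undivided for longer than $1/|c|$ with positive probability. On that event, testing $\mathcal T_c$ on the constant function shows that $\mathcal N_c\ge1$. Thus $f(c)>0$ for every $c$, and $\kappa(s)>0$. This completes the proof of (E4).

### The exponent

By scaling, the spectrum of $\mathcal T_{aW}$ has the same law as that of $a^{d-1}\mathcal T_W$. Compression by $Q$ changes an eigenvalue count by at most one. Taking $\mu=a^{1-d}$ in (E4) therefore gives
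$$\mu^{d/(d-1)}\,\#\{n:\nu_n>\mu\}\to\kappa_d\quad\text{in probability as }\mu\to0 .$$
Evaluating this at $\mu=(1\pm\delta)(\kappa_d/n)^{1-1/d}$, for arbitrary $\delta\in(0,1)$, shows that
$$n^{1-1/d}\nu_n\to A_d=\kappa_d^{1-1/d}\quad\text{in probability.}\qquad∎$$
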